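# Straight-Line Phaser Programs: Deadlock Is Undecidable and Location Reachability Is Ackermann-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reachability is undecidable for phaser programs that create arbitrarily many tasks and phasers. The known proofs use tasks that branch on shared variables. We study *straight-line* programs, in which every task is a fixed list of phaser operations and possibly recursive spawns. These programs have no data, no conditionals and no nondeterministic choice. We prove that deadlock and the simultaneous reachability of two locations remain undecidable. This holds even if all phasers are used as plain barriers and no task is registered to more than three at a time. With two barriers per task, deadlock is decidable. Reachability of a single location is decidable for all straight-line programs, with no bound on tasks, phasers or gaps, and we show that it is Ackermann-complete. One Boolean variable, or one nondeterministic loop, makes assertion checking undecidable again.

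## 1 Introduction

We study how much of the difficulty of verifying phaser programs is due to synchronization alone. A phaser [13] is a barrier with a changing set of participants. A registered task announces the end of a phase with `signal` and waits for the others with `wait`. The command `next` does both. Tasks create phasers at runtime and hand them on to the tasks they spawn.

Ganjei, Rezine, Henrio, Eles and Peng [6] considered programs with arbitrarily many tasks. For non-atomic programs with boundedly many phasers, they showed that control reachability is decidable. So is deadlock, if the gaps between signal and wait phases are bounded too. Without a bound on the phasers, they proved control reachability undecidable. Their reduction keeps the state of a counter machine in shared variables, on which the tasks branch.

One may therefore hope to replace the bound on phasers by a restriction on data and control flow. This would suit programs that build a large synchronization structure in a fixed, recursive way. We test this hope by removing data and branching altogether. Every task then has a single possible behavior, and only the interleaving is left open.

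Call such a program a *barrier program* if it signals and waits only through `next`. The *width* of a program is the largest number of phasers to which a task is registered at once. Our contributions are the following.

- We prove that deadlock is undecidable for barrier programs of width three (Theorem 3) and decidable for those of width two (Theorem 2).
- We prove that control reachability is undecidable for barrier programs of width three, already for targets that name two locations (Theorem 4).
- We decide reachability of one location for all straight-line programs, in Ackermannian time (Theorem 1). Tasks, phasers and gaps may all be unbounded.
- We give a matching lower bound, again for barrier programs of width three (Theorem 6).
- We show that assertion checking becomes undecidable once one Boolean variable or one nondeterministic loop is added (Theorem 5).

**Related work.** The closest results are those of [6] and of Ganjei, Rezine, Eles and Peng [5], who proved deadlock undecidable with three phasers and four tasks. Their reductions use shared variables and branching, and the one in [5] also uses unbounded gaps. Yuki et al. [14] proved race detection undecidable for clocked X10 programs with static control. They use loop nests over integer indices, and their programs never deadlock. Giachino, Kobayashi and Laneve [7] decide deadlock for lams, a model with recursion and fresh names but without phases. Endrullis et al. [3] encode Conway's Fractran in data-free stream definitions. These can skip stream elements, whereas a phaser completes its phases in order.

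Our reductions take from Schmitz and Zetzsche [12] the idea of running a Gödel-encoded computation forwards and then backwards. We combine it with tasks that run at fixed relative rates, as in synchronous dataflow [8]. Our tick graph is an unfolded version of the state graphs used for runtime deadlock detection in [2]. Leroux, Praveen and Sutre [9] obtained Ackermannian growth from a stack and one counter, and detected divergence by comparing nested calls. We adapt both ideas.

**Outline.** Sec. 2 gives an example and Sec. 3 defines the problems. Sec. 4 represents a program by a tree of events. Sec. 5 derives the decision procedures, Sec. 6 proves the lower bounds, and Sec. 7 collects the results.

## 2 Motivating example

We write `T(u,v) loop {stmts}` for the recursive task `T(u,v) {stmts; asynch(T,u,v); exit}`. Let `main` create phasers `f`, `g` and `h`, spawn the following tasks, and exit.

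```
A(f,g) loop { f.next(); f.next(); g.next() }
B(g,h) loop { g.next(); h.next(); g.next(); g.next(); h.next() }
C(h,f) loop { f.next(); f.next(); h.next(); f.next() }
```

Give the $k$-th phases of `f`, `g` and `h` the fictitious times $k$, $2k$ and $3k$. Each task visits its phases in order of time. A circular wait can therefore only involve phases with the same time.

On such ties, `A` puts `f` before `g`, `B` puts `g` before `h`, and `C` puts `h` before `f`. All three ties first occur together at time 6, where the program deadlocks. Exchanging the last two statements of `B` removes the deadlock.

The program tests divisibility although no task tests anything. In Sec. 6 we arrange infinitely many such tests in a tree, whose branches are the candidate computations of a counter machine.

## 3 Straight-line programs and reachability

We use a fragment of the language of [6]. A *straight-line program* is a finite set of declarations `T(v1,…,vk) {stmt; …; stmt; exit}`, one of which is `main()`. The statements are

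```
v = newPhaser()    asynch(T,v1,…,vk)    v.signal()    v.wait()    v.drop()
```

The arguments of an `asynch` are distinct. Each variable is introduced once in a body, as a parameter or by `newPhaser`. It is used only after its introduction, and not after being dropped.

A *location* is an occurrence of a statement or of `exit`. Let $V(\ell)$ be the set of variables introduced and not dropped before location $\ell$. The *width* is $\max_\ell |V(\ell)|$. In a *barrier program*, signals and waits occur only as `v.next()`, which abbreviates `v.signal(); v.wait()`.

**Semantics.** Execution starts with one instance of `main`. A task has a wait phase $w$ and a signal phase $s$ on each phaser to which it is registered.

- `newPhaser` registers the task to a fresh phaser, with $w=s=0$.
- `asynch` starts a task registered to the listed phasers, with the phases of its parent.
- `drop` ends a registration, and `exit` removes the task.
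- `signal` increments $s$.
- A `wait` on $p$ is *blocked by* every task registered to $p$ whose signal phase is at most the waiter's wait phase. If there is none, it can execute and increments $w$.

These rules keep every wait phase on a phaser at most every signal phase on it. In a barrier program, all phases on a phaser are within 1 of the least signal phase. Its gaps are thus 1-bounded in the sense of [6].

**Definition 1 (Problems).** *Location reachability* asks whether some reachable configuration has a task at a given location. *Pair reachability* asks whether one has tasks at two given locations. The *deadlock* problem asks whether one has a cycle of tasks, each at a wait that is blocked by the next task.

The first two are cases of control reachability in [6], and deadlock is the main instance of plain reachability there.

Location reachability also covers straight-line code containing `assert(false)` or uses of dropped phasers. Cut each body at its first such statement and put `exit` there. An error is reachable exactly when one of these new exits is.

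**Complexity.** Let $F_0(n)=n+1$ and $F_{k+1}(n)=F_k^{\,n+1}(n)$. These functions are increasing in $n$ and nondecreasing in $k$. The class $\mathrm{ACK}=\mathbf F_\omega$ consists of the problems decidable in time $F_{g(n)}(g(n))$ for some primitive recursive $g$. Hardness refers to primitive recursive reductions [11].

## 4 A tree-based representation

### 4.1 Events and ticks

Every location other than an exit has an edge to the next location of its body. An `asynch` has a second edge, to the first location of the spawned task. An edge $e$ from $\ell$ to $\ell_e$ maps variables of $V(\ell)$ to their names in $V(\ell_e)$. We write $e(v)$ for this partial map.

Let $\mathcal T_\ell$ be the tree of finite paths from $\ell$. Its nodes are *events*, and each stands for one execution of the statement at the end of its path. Every event counts as its own ancestor and descendant.

The phasers of $\mathcal T_\ell$ are the *external* ones, named by $V(\ell)$, and the *internal* ones, one for each `newPhaser` event. An event $x$ *holds* the phasers to which its task is registered just before $x$. For such a phaser $p$, let $w_x(p)$ and $s_x(p)$ count the waits and signals on $p$ among the proper ancestors of $x$.

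A *tick* is a pair $(p,k)$ with $k\ge1$. A wait $x$ on $p$ *belongs to* the tick $(p,w_x(p)+1)$. For $k\ge 0$, put

$$X(p,k)=\{y : y \text{ holds } p \text{ and } s_y(p)<k\}.$$

Every event other than the root *needs* its parent. A wait that belongs to a tick $\tau$ of an internal phaser also needs all events of $X(\tau)$. A *run* is a finite sequence of distinct events in which each event is preceded by all those it needs. A set of events is *executable* if some run contains it. The *frontier* of a run consists of the events outside it whose proper ancestors are all in it.

Let $\mathcal T$ be the tree of the first location of `main`. It has no external phasers.

**Lemma 1 (Runs).** The finite executions of the program are the runs of $\mathcal T$. After a run, the tasks are at the events of its frontier. A task at a wait belonging to $\tau$ is blocked exactly by the tasks at events of $X(\tau)$.

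*Proof.* We use induction on the length. Since `asynch` copies phases, the task at $x$ has phases $w_x$ and $s_x$. This gives the statement on blocking.

It remains to consider a frontier wait $x$ belonging to $(p,k)$, and to show that the frontier misses $X(p,k)$ only if the run contains $X(p,k)$. Suppose that $y\in X(p,k)$ is outside the run, and let $y'$ be its ancestor on the frontier. The creation of $p$ is a proper ancestor of $x$, so it is in the run and lies above $y'$. A registration is never regained along a branch, so $y'$ holds $p$. As $s_{y'}(p)\le s_y(p)$, we get $y'\in X(p,k)$. ∎

The *tick graph* has the ticks of $\mathcal T$ as vertices. An event $y$ *induces* the edge $\tau'\to\tau$ if $y\in X(\tau)$ and some ancestor of $y$ is a wait belonging to $\tau'$.

A set $S$ of ticks is *closed* if it is finite, contains the predecessors of its members, and $X(\tau)$ is finite for all $\tau\in S$. Let $Y_S$ be the set of ancestors of events in $\bigcup_{\tau\in S}X(\tau)$. For closed $S$, this set is finite and its waits belong to ticks of $S$.

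**Lemma 2 (Tick graph).**

1. If there is a path from $\tau'$ to $\tau$, every run containing $X(\tau)$ contains $X(\tau')$. If $\tau$ is reachable from a cycle, then $X(\tau)$ is not executable.
2. The ticks of the waits in a reachable deadlock contain a cycle.
3. Let $S$ be closed. If $S$ contains a cycle, a deadlock is reachable. Otherwise, every finite ancestor-closed set $Y\supseteq Y_S$ whose waits belong to ticks of $S$ is the set of events of a run.

*Proof.* (1) If $\tau'\to\tau$, a run containing $X(\tau)$ contains a wait belonging to $\tau'$. So a proper prefix of it contains $X(\tau')$. On a cycle, this would give ever shorter runs.

(2) If a wait belonging to $\tau$ is blocked by a wait belonging to $\tau'$, the latter induces $\tau'\to\tau$.

(3) Let $Y$ be as stated and take a maximal run inside $Y$. Suppose it does not exhaust $Y$. Then its frontier meets $Y$. Each frontier event in $Y$ is a blocked wait, and the events blocking it are again in $Y$. Following blockers gives a deadlock whose ticks are in $S$. If $S$ is acyclic, this contradicts (2). If $S$ contains a cycle, no run exhausts $Y_S$ by (1), so the deadlock occurs. ∎

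### 4.2 Costs

We summarize a part of a subtree by what it demands from the external phasers. The *cone* of $X\subseteq\mathcal T_\ell$ is its least superset that is closed under needs. If $X$ is executable, its cone is finite and is the set of events of a run.

If $X$ is not executable, put $\mathrm{cost}_\ell(X)=\infty$. Otherwise $\mathrm{cost}_\ell(X)$ is the vector in $\mathbb N^{V(\ell)}$ whose $u$-entry is the largest $k$ such that a wait in the cone belongs to $(u,k)$, or 0 if there is none. Vectors are ordered componentwise, with $\infty$ on top, and $\|\cdot\|$ is the largest entry. For $v\in V(\ell)$, define

$$C(\ell,v,n)=\mathrm{cost}_\ell(X(v,n)).$$

This is nondecreasing in $n$, and $C(\ell,v,0)=0$.

Let $e$ be an edge from $\ell$ to $\ell'$ and let $z\in\mathbb N^{V(\ell')}$. Put $(e^*z)(v)=z(e(v))$, or 0 where $e(v)$ is undefined. Define $\mathrm{pre}_e(\infty)=\infty$, and define $\mathrm{pre}_e(z)$ as follows.

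- If $\ell$ is `u.wait()`, it is $e^*z$ with the $u$-entry increased by 1.
- If $\ell$ is `u = newPhaser()`, let $m=z(u)$. It is $e^*\max(z,C(\ell',u,m))$ provided that
$$C(\ell',u,k)\ne\infty\quad\text{and}\quad C(\ell',u,k)(u)<k\qquad\text{for } 1\le k\le m,\tag{1}$$
and $\infty$ otherwise.
- In all other cases it is $e^*z$.

Each map $\mathrm{pre}_e$ is monotone. Condition (1) says that each of the first $m$ phases of the new phaser can be completed using only its earlier phases.

**Lemma 3 (Recurrence).** Let $X\subseteq\mathcal T_\ell$ be nonempty, and let $X_e\subseteq\mathcal T_{\ell_e}$ be its part below the edge $e$. Then

$$\mathrm{cost}_\ell(X)=\max_e\ \mathrm{pre}_e\big(\mathrm{cost}_{\ell_e}(X_e)\big),$$

where $e$ ranges over the edges leaving $\ell$ and the empty maximum is 0. If the cost is finite, the cone of $X$ consists of the root, the cones of the $X_e$, and, for `newPhaser`, the cone of $X(u,m)$ in $\mathcal T_{\ell'}$.

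*Proof.* Suppose $\ell$ is not a `newPhaser`. Then the needs in $\mathcal T_\ell$ are those of the subtrees, plus the needs of their roots for the root. A root `u.wait()` belongs to $(u,1)$ and shifts the later waits on $u$ by one. Both statements follow.

Let $\ell$ be `u = newPhaser()`, with edge $e$ to $\ell'$. There are now additional needs: a wait belonging to $(u,k)$ needs $X(u,k)$. Let $D$ and $D_k$ be the cones of $X_e$ and $X(u,k)$ in $\mathcal T_{\ell'}$. Let $z=\mathrm{cost}_{\ell'}(X_e)$, and let $m=z(u)$ when $z$ is finite.

Assume that $z$ is finite and (1) holds. List the root, followed by runs of $\mathcal T_{\ell'}$ with event sets $D_1,\dots,D_m,D$, and delete repetitions. A wait on $u$ in $D_k$ belongs to some $(u,j)$ with $j<k$. One in $D$ belongs to some $(u,j)$ with $j\le m$. In both cases $X(u,j)\subseteq D_j$ has already been listed. So the list is a run of $\mathcal T_\ell$ containing $X$.

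Its events are the root and $D\cup D_m$. All of them lie in the cone of $X$, since $D$ contains a wait belonging to $(u,m)$ when $m\ge1$. This gives the stated cone and cost.

Conversely, let a run of $\mathcal T_\ell$ contain $X$. Deleting the root gives a run of $\mathcal T_{\ell'}$, so $z$ is finite. The run contains $D$, and hence $X(u,m)$. Thus $C(\ell',u,k)$ is finite for $k\le m$. Suppose that $D_k$ contained a wait $y$ belonging to $(u,j)$ with $j\ge k$. Being in $D_k$, it occurs no later than some $x\in X(u,k)$. But $y$ needs $x$, a contradiction. So (1) holds. ∎

## 5 A verification procedure

### 5.1 Computing costs

For $n\ge1$ the set $X(v,n)$ contains the root. Its part below $e$ is empty if $e(v)$ is undefined. Otherwise it is $X(e(v),n-1)$ if $\ell$ is `v.signal()`, and $X(e(v),n)$ if not. Lemma 3 is therefore a nested recurrence for $C$.

We evaluate it with one table for each pair $(\ell,v)$. The table holds $C(\ell,v,0),\dots,C(\ell,v,\mathit{top}[\ell,v])$, and initially $\mathit{top}[\ell,v]=0$.

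```
get(l,v,n):   while top[l,v] < n do extend(l,v)
              return entry n of the table of (l,v)

extend(l,v):  if (l,v) is active then abort
              mark (l,v) as active
              evaluate the recurrence for C(l,v,top[l,v]+1), using get
              if the result is infinite then abort
              store it, increment top[l,v], and unmark (l,v)
```

An abort ends the whole computation with the answer $\infty$. Each `extend` calls `get` at most twice. For `newPhaser`, the second call asks for $C(\ell',u,m)$, after which all values in (1) are in the table. Let $N\ge1$ bound the number of pairs $(\ell,v)$, and put $K=2N+1$.

**Lemma 4 (Correctness and termination).** Started on the initial tables, `get` computes $C(\ell,v,n)$ in time polynomial in $F_K(n)$ and the program size. A finite result has norm at most $F_K(n)$.

*Proof.* At most $N$ calls of `extend` are active at once, and each makes finitely many direct calls. So the computation terminates. All stored values are correct by Lemma 3.

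Suppose that $C(\ell,v,n)$ is finite. Call $X(v',\mathit{top}[\ell',v']+1)\subseteq \mathcal T_{\ell'}$ the *goal* of a call `extend`$(\ell',v')$. A `get` never extends a table beyond the requested entry. By Lemma 3 and induction, every goal is therefore executable, and the goal of a nested call has a strictly smaller cone than the goal of its caller. While a pair is active, its value of $\mathit{top}$ does not change. A nested call for that pair would thus have the same goal, which is impossible. Hence neither abort occurs.

For the bound, let $M$ be one plus the number of values stored so far by `extend`. Each new value exceeds the largest earlier norm by at most 1. So all entries are below $M$, and every `get` issued by `extend` has an argument of at most $M$.

We claim that an `extend` with at most $d$ levels of active calls below it raises $M$ to at most $F_{2d}(M)$. This is clear for $d=0$. With $d+1$ levels, each `get` makes at most $M$ calls, and raises $M$ to at most $F_{2d}^{M}(M)<F_{2d+1}(M)$. Two of these and one store give at most $F_{2d+1}^2(M)\le F_{2d+2}(M)$.

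The initial `get` makes at most $n$ calls. So it ends with $M\le F_{2N}^n(1)\le F_K(n)$. ∎

In particular $\mathrm{pre}_e$ is computable, and $\|\mathrm{pre}_e(z)\|\le F_K(\|z\|)$ whenever the value is finite.

### 5.2 Location reachability

We now argue backwards, as for well-structured systems [1]. A sequence of colored vectors is *bad* if no element is componentwise at most a later element of the same color. The next lemma is a coarse form of the bounds in [4]. We include a proof because we need uniformity in $k$.

**Lemma 5.** Let $k\ge2$ and $n\ge\max(d,1)$. Let $z_0,\dots,z_{r-1}\in\mathbb N^d$ be a bad sequence with at most $n$ colors and $\|z_i\|\le F_k^i(n)$. Then $r\le F_k^r(n)\le F_{k+2d+1}(n)$.

*Proof.* For $d=0$ we have $r\le n$. For $d\ge1$, cut the sequence before the first occurrence of each color. This gives at most $n$ segments.

Consider a segment $z_i,\dots,z_{i+h}$ and put $m=F_k^i(n)$. Each of its last $h$ elements is smaller, in some coordinate, than the first element of its color. Its value there is below $m$. Add this coordinate and value to its color, and delete the coordinate. The result is a bad sequence of dimension $d-1$ with at most $ndm\le m^3\le F_k(m)$ colors. By induction,

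$$F_k^{h+1}(m)\le F_{k+2d-1}(F_k(m))\le F_{k+2d}(m).$$

Composing over the segments gives $F_k^r(n)\le F_{k+2d}^n(n)\le F_{k+2d+1}(n)$. ∎

For an event $x$ of $\mathcal T$ at location $\ell$ and a set $X\subseteq\mathcal T_\ell$, let $xX$ be the copy of $X$ in the subtree rooted at $x$.

**Theorem 1.** Location reachability for straight-line programs is in ACK. More generally, given $\ell$ and a finite set $X\subseteq\mathcal T_\ell$, one can decide whether there is an event $x$ at $\ell$ whose proper ancestors, together with $xX$, form an executable set.

*Proof.* By Lemma 1, location reachability is the case $X=\emptyset$. An event $x$ is a path $\ell_0,\dots,\ell_r=\ell$ with edges $e_1,\dots,e_r$. Put $z_r=\mathrm{cost}_\ell(X)$, which Lemmas 3 and 4 compute by induction on the depth of $X$. Put $z_{j-1}=\mathrm{pre}_{e_j}(z_j)$. By Lemma 3, $x$ is a witness exactly when $z_0\ne\infty$.

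Take a shortest witness. If $i<j$, $\ell_i=\ell_j$ and $z_j\le z_i$, then deleting the edges $e_{i+1},\dots,e_j$ gives a shorter witness, by monotonicity. So $z_r,\dots,z_0$, colored by locations and padded with zeros to the width $d$, is a bad sequence.

Lemma 5 gives $r\le F_{K+2d+1}(n)$, where $n$ bounds the program size and $\|z_r\|$. We test all paths up to this length. For $X=\emptyset$, the total time is at most $F_{g(n)}(g(n))$ for a polynomial $g$. ∎

### 5.3 Deadlocks at width two

**Theorem 2.** Deadlock is decidable for barrier programs of width at most two.

*Proof.* Consider a location $\ell$ of the form `r = newPhaser()` with $V(\ell)=\{p\}$. Let $x$ be a wait of $\mathcal T_\ell$ that holds both $p$ and $r$. Its ancestors hold no other phaser. Its *word*, in $\{p,r\}^+$, lists the phasers of the waits among its ancestors. Together with the empty word, these words form a prefix-closed and effectively regular language $W_\ell$.

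Call $u$ a *fork* if $up,ur\in W_\ell$. Two waits with words $up$ and $ur$ each lie in the set $X(\tau)$ of the other's tick. Their copies in $\mathcal T$ thus need each other, and neither is executable.

If $W_\ell$ has a fork, it has a unique shortest one $u_\ell$, which we can compute. Choose waits with words $u_\ell p$ and $u_\ell r$, and let $X_\ell$ be the set of their proper ancestors. We claim that a deadlock is reachable exactly when $oX_\ell$ is executable for some such $\ell$ and some event $o$ at $\ell$. Theorem 1 decides this condition.

A run containing $oX_\ell$ has both chosen waits on its frontier, where they block each other.

Conversely, consider a reachable deadlock. Join two phasers if some event holds both. The event creating the later one then holds the earlier one, and it holds at most one phaser. So every phaser has at most one earlier neighbor, and the graph is a forest.

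Let $\mu(p)$ be the least signal phase on $p$ in the deadlocked configuration. A task blocked on $p$ has wait phase $\mu(p)$ and signal phase $\mu(p)+1$ there. Its blockers have signal phase $\mu(p)$, so they are not themselves blocked on $p$. The deadlock thus traces a closed walk along edges of the forest.

This walk uses some edge $\{p,r\}$ in both directions. So there are frontier waits $x$ on $p$ and $y$ on $r$ that block each other. Let $r$ be the later phaser, created by the event $o$ at location $\ell$. The words of $x$ and $y$ below $o$ are $up$ and $u'r$. Both events have wait phases $\mu(p)$ and $\mu(r)$, so $|u|=|u'|$.

The waits spelling $u$ and $u'$ have been executed. Hence no proper prefix of either is a fork, which forces $u=u'=u_\ell$. The waits of $oX_\ell$ then belong to the same ticks as waits that have been executed. So the run extends to one containing $oX_\ell$. ∎

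## 6 Limits of decidability and a matching lower bound

### 6.1 Dividers

A *divider* $A$ has finitely many states, including $\mathit{start}$ and $\mathit{acc}$. Its transitions are tuples $(\sigma,G,m,\sigma')$ with $G\subseteq\mathbb Z/30$ and $1\le m\le30$. We require that:

- 30 divides $mn$ whenever $n\bmod30\in G$;
- $m<30$ unless $\sigma'=\mathit{acc}$;
- no transition leaves $\mathit{acc}$.

If $n\bmod 30\in G$, the transition takes $(\sigma,n)$ to $(\sigma',mn/30)$. Let $L(A)$ be the set of $n\ge1$ such that $\mathit{acc}$ is reachable from $(\mathit{start},n)$.

**Lemma 6.** From a deterministic two-counter machine $\mathcal M$, started with zero counters, one can compute dividers $A$ and $\bar A$ such that:

- $L(\bar A)$ is the complement of $L(A)$ in the positive integers;
- $L(A)=\emptyset$ if $\mathcal M$ does not halt;
- $5^{T+1}\in L(A)$ if $\mathcal M$ halts in $T$ steps.

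*Proof.* Following Minsky [10], store the counters as the exponents of 2 and 3. In addition, let each step consume a factor 5. The states are those of $\mathcal M$, together with $\mathit{start}$ and $\mathit{acc}$. Use the following transitions, where $\pi\in\{2,3\}$ is the prime of the counter concerned.

| Step | Guard | Factor $m/30$ |
|---|---|---|
| from $\mathit{start}$ to the initial state | $5\mid n$ and $\gcd(n,6)=1$ | $1/5$ |
| increment | $5\mid n$ | $\pi/5$ |
| decrement | $5\pi\mid n$ | $1/(5\pi)$ |
| successful zero test | $5\mid n$ and $\pi\nmid n$ | $1/5$ |

Each input has a unique maximal computation. It is finite and simulates a prefix of the computation of $\mathcal M$. If $\mathcal M$ halts in $T$ steps, the input $5^{T+1}$ reaches the halting state.

For $A$, add an unguarded transition with $m=30$ from the halting state to $\mathit{acc}$. For $\bar A$, instead add a transition to $\mathit{acc}$ with $m=30$ from $\mathit{start}$ and from each non-halting state of $\mathcal M$. Guard it by the residues for which no other transition applies. ∎

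### 6.2 A network of barriers

Given a divider $A$, declare the following tasks for every state $\sigma\neq\mathit{acc}$ and every transition $\delta=(\sigma,G,m,\sigma')$.

```
Node_σ(f,b)  { asynch(Fwd_δ,f,b) for each δ leaving σ;  exit }
Fwd_δ(f,b)   { g = newPhaser(); asynch(Gear_{m,G},f,g);
               asynch(Bwd_δ,g,b); exit }
Bwd_δ(f,b)   { g = newPhaser(); asynch(Gear_{m,∅},b,g);
               asynch(Node_σ',f,g); exit }
Node_acc(f,b)    loop { f.next(); b.next() }
Gear_{m,G}(u,v)  loop { 30 copies of u.next() and m copies of v.next() }
```

In a gear, the $i$-th `u.next()` has key $i/30$ and the $j$-th `v.next()` has key $j/m$. The statements are sorted by key. When two keys are equal, `u.next()` comes first exactly if $i\bmod30\in G$. All these tasks have width at most three.

Every `main` below begins with

```
SETUP:  f = newPhaser(); b = newPhaser(); asynch(Node_start,f,b)
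```

The *network* consists of the events descending from this instance of `Node_start`. Every path $\alpha$ of transitions from $\mathit{start}$, regardless of guards, has two phasers $f_\alpha$ and $b_\alpha$, with $f_\varepsilon=f$ and $b_\varepsilon=b$. Gears link $f_\alpha$ to $f_{\alpha\delta}$ and $b_\alpha$ to $b_{\alpha\delta}$. We obtain two copies of the same tree, joined at the paths that end in $\mathit{acc}$.

Define periods by $P_\varepsilon=1$ and $P_{\alpha\delta}=30P_\alpha/m$. Give the ticks $(f_\alpha,k)$ and $(b_\alpha,k)$ the *time* $kP_\alpha$. A *tie* is an edge between ticks with the same time. A program whose ticks all have times is *timed* if:

- **(T1)** time never decreases along an edge;
- **(T2)** every set $X(\tau)$ is finite;
- **(T3)** for each $t$, only finitely many ticks have time at most $t$.

In a timed program, the ticks of time at most $t$ form a closed set, and every cycle consists of ties. By Lemma 2, *a timed program can deadlock exactly when its tick graph has a cycle, and if it has none then every event is executable.*

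**Lemma 7 (Network).** Conditions (T1)–(T3) hold for the ticks of the $f_\alpha$ and $b_\alpha$, the events of the network and the edges they induce. These edges form no cycle and no path from $(b,n)$ to $(f,n)$. They form a path from $(f,n)$ to $(b,n)$ exactly when $n\in L(A)$.

*Proof.* The events outside loops have no wait among their ancestors, so they induce no edge. Each phaser is held by finitely many of them and by finitely many loops.

Each loop starts with all phases 0 and passes through all ticks of its two phasers in a fixed order. It therefore has finitely many events in each $X(\tau)$. The edges it induces are exactly those from each of its ticks to the later ones in this order. This proves (T2).

Consider a gear between $\alpha$ and $\alpha\delta$ in its iteration $h$, counted from 0. A statement with key $\kappa$ has time $30P_\alpha(h+\kappa)$. So gears visit their ticks in order of time, as does `Node_acc`. This proves (T1). Condition (T3) follows from $P_\alpha\ge(30/29)^{|\alpha|-1}$.

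The ties are the following, where $\delta=(\sigma,G,m,\sigma')$ and, in the first three cases, $k'=mk/30$ is an integer.

1. $(f_\alpha,k)\to(f_{\alpha\delta},k')$ if $k\bmod30\in G$.
2. $(f_{\alpha\delta},k')\to(f_\alpha,k)$ if $k\bmod30\notin G$.
3. $(b_{\alpha\delta},k')\to(b_\alpha,k)$.
4. $(f_\alpha,k)\to(b_\alpha,k)$ if $\alpha$ ends in $\mathit{acc}$.

Fix a time. Each phaser has at most one tick with this time. The ties orient some edges of the two trees, each in one direction only, and lead from the $f$-tree to the $b$-tree but never back. So there is no cycle and no path from $(b,n)$ to $(f,n)$.

A simple path from $(f,n)$ to $(b,n)$ starts at the root of the $f$-tree. It must descend by ties of type 1 until it takes a tie of type 4. This descent is an accepting computation of $A$ on $n$. Conversely, an accepting computation gives such a descent. The same tick numbers then lead back to $(b,n)$ by ties of type 3. ∎

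### 6.3 Undecidability

All three reductions start from the halting problem for two-counter machines [10], through the dividers $A$ and $\bar A$ of Lemma 6.

**Theorem 3.** Deadlock is undecidable for barrier programs of width three.

*Proof.* Use the network of $A$ with

```
main()     { SETUP; asynch(Close,f,b); exit }
Close(f,b) loop { b.next(); f.next() }
```

The program is timed, and its only additional ties are $(b,n)\to(f,n)$ for $n\ge1$. By Lemma 7, it has a cycle exactly when $L(A)\ne\emptyset$. So it can deadlock exactly when $\mathcal M$ halts. ∎

A deadlock witnesses that some path in the tick graph exists. Two tasks being at given locations together can witness that a path is missing. The next proofs therefore use $\bar A$.

**Theorem 4.** Pair reachability is undecidable for barrier programs of width three.

*Proof.* Use the network of $\bar A$ with

```
main()     { SETUP; c = newPhaser();
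             asynch(Left,f,c); asynch(Right,b,c); exit }
Left(f,c)  loop { f.next(); c.next() }
Right(b,c) loop { b.next(); c.next() }
```

Give $(c,k)$ the time $k+\frac12$. The program is timed and has no additional ties, so its tick graph is acyclic. The two targets are the signal on `f` in `Left` and the signal on `c` in `Right`. Let $\lambda_n$ and $\rho_n$ be their events in iteration $n\ge1$.

Suppose that $\lambda_n$ and $\rho_{n'}$ are both on the frontier of a run. Since $\rho_{n'}\in X(c,n')$, `Left` has not passed its $n'$-th wait on `c`, and so $n\le n'$. Since $\lambda_n\in X(c,n)$, we likewise have $n'\le n$. The run thus contains $X(b,n)$, but not the event $\lambda_n\in X(f,n)$. By Lemma 2(1), there is no path from $(f,n)$ to $(b,n)$. Hence $n\notin L(\bar A)$.

Conversely, let $n\notin L(\bar A)$. Let $S$ consist of the ticks with time below $n$, the tick $(b,n)$, and all ticks with a path to $(b,n)$. This set is closed and acyclic, and $(f,n)\notin S$. Let $Y$ consist of $Y_S$ and the proper ancestors of $\lambda_n$ and $\rho_n$. Its waits belong to ticks of $S$, so it is the set of events of a run by Lemma 2(3).

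A descendant of $\lambda_n$ or $\rho_n$ can lie in $X(\tau)$ only if $\tau$ is $(f,k)$ or $(c,k)$ with $k\ge n$, or $(b,k)$ with $k>n$. None of these ticks is in $S$. So $\lambda_n$ and $\rho_n$ are outside $Y$, and both are on the frontier.

The pair is therefore reachable exactly when $L(A)\neq\emptyset$. ∎

For the next result we add statements from the full language of [6]. Shared Booleans are initially false, and `ndet()` returns an arbitrary truth value.

**Theorem 5.** Reachability of an assertion violation is undecidable for barrier programs of width three extended with either

1. one Boolean variable, occurring in two constant assignments and one assertion; or
2. one `while(ndet())` loop and one `assert(false)`, with no Boolean variable.

*Proof.* (1) In the program of Theorem 4, insert `a = true; a = false` before `f.next()` in `Left`. Insert `assert(¬a)` before `c.next()` in `Right`. Erasing the new statements from an execution that ends in a violation gives a run to the pair of targets. Conversely, take a run to the pair. Execute each inserted block just before the statement that follows it, and finish with `a = true`. The assertion now fails.

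(2) Use the network of $\bar A$ with

```
main() { SETUP; while(ndet()) { f.next(); b.next() };
         b.next(); assert(false) }
```

Unroll the loop $n-1$ times and replace the assertion by `exit`. A violation is reachable exactly when this exit is reachable for some $n\ge1$.

The unrolled program is timed. Its additional ties are $(f,k)\to(b,k)$ for $k<n$, and $(b,n)\to(f,n)$. If $n\in L(\bar A)$, then $(b,n)$ lies on a cycle, so the last wait of `main` is not executable. Otherwise the tick graph is acyclic by Lemma 7, and the exit is reachable. ∎

### 6.4 Ackermann-hardness

The program of Theorem 3 completes the phases of `f` up to the first element of $L(A)$. We now make the termination of `main` depend on an Ackermannian number of these phases. Define

$$a_0(n)=2n,\qquad a_{k+1}(0)=0,\qquad a_{k+1}(n+1)=a_k(1+a_{k+1}(n)).$$

Each $a_k$ is strictly increasing, and $a_{k+1}\ge a_k$. For $d\ge1$, let $\mathit{prg}_d$ consist of the network of $A$, the task `Close`, and the following tasks for $k<d$.

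```
Pump_0(p,q) loop { q.next(); q.next(); p.next() }
Pump_{k+1}(p,q)  { r = newPhaser(); asynch(Pump_k,r,q); q.drop();
                   r.next(); p.next(); asynch(Pump_{k+1},p,r); exit }
main() { SETUP; asynch(Close,f,b); b.drop();
         p = newPhaser(); asynch(Pump_d,p,f); f.drop();
         d copies of p.next(); exit }
```

This is a barrier program of width three.

**Lemma 8.** The exit of `main` in $\mathit{prg}_d$ is reachable if $L(A)=\emptyset$. It is unreachable if $L(A)$ has an element that is at most $a_d(d)$.

*Proof.* *Times and heights.* Write $\theta$ for time. We also give each phaser a rational height $h$. The $f_\alpha$ and $b_\alpha$ have height 0. The phaser `p` of `main`, denoted $p_0$, has height 1 and $\theta(p_0,n)=a_d(n)$.

Suppose that an instance of $\mathtt{Pump}_{k+1}(p,q)$ starts in phase $j$ on $q$ and creates $r$. Put

$$\theta(r,n)=\theta(q,j+a_k(n)),\qquad h(r)=\tfrac12(h(p)+h(q)).$$

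On each of these phasers, the times are strictly increasing integers.

Every instance of $\mathtt{Pump}_k(p,q)$, starting in phases $i$ on $p$ and $j$ on $q$, satisfies:

- (a) $\theta(p,i+n)=\theta(q,j+a_k(n))$ for all $n\ge1$;
- (b) $h(q)<h(p)$;
- (c) all waits above the instance have time less than $\theta(q,j+1)$.

This is clear for the first instance and for an instance spawned by $\mathtt{Pump}_0$. For the instance $\mathtt{Pump}_k(r,q)$ it holds by definition. The instance $\mathtt{Pump}_{k+1}(p,r)$ starts in phases $i+1$ and $1$, and for $n\ge0$ we have

$$\theta(p,i+1+n)=\theta\big(q,j+a_k(1+a_{k+1}(n))\big)=\theta(r,1+a_{k+1}(n)).$$

This gives (a). For $n=0$ it says that $\theta(p,i+1)=\theta(r,1)$, which gives (c). Property (b) holds by the choice of $h(r)$.

*Edges.* Consider the edges induced by the events in the body of one instance. By (a) and (c), those coming from waits above the instance strictly increase time. So do those coming from its own waits, with one exception: the tie $(q,j+2)\to(p,i+1)$ in $\mathtt{Pump}_0$, and the tie $(r,1)\to(p,i+1)$ in $\mathtt{Pump}_{k+1}$. Here we use that $\mathtt{Pump}_{k+1}$ drops $q$ before it waits. The edges induced by `main` strictly increase time.

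So (T1) holds. The new ties strictly increase height, and all other ties stay at height 0. Hence the cycles are exactly those of the program in Theorem 3.

*Finiteness.* Let $Z_t$ be the tree of pump events whose ancestor waits all have time at most $t$. An infinite branch would eventually stay in instances of a single $\mathtt{Pump}_k$ with the same first argument. It would wait on that phaser infinitely often, at unbounded times. So $Z_t$ is finite by König's lemma.

By (T1), $Z_t$ contains every pump event of $X(\tau)$ when $\theta(\tau)\le t$. In particular, it contains the event that follows the creation of a pump's phaser $r$ whenever $\theta(r,1)\le t$. This gives (T2) and (T3), so the program is timed. If $L(A)=\emptyset$, there is no cycle and the exit is reachable.

*Propagation.* For every instance as above and every $n\ge1$, there is a path from $(q,j+a_k(n))$ to $(p,i+n)$. We use induction on $k$ and then on $n$. For $\mathtt{Pump}_0$, the path is the tie of its $n$-th iteration.

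For $\mathtt{Pump}_{k+1}$, the first child gives a path from $(q,j+a_{k+1}(n))$ to $(r,1+a_{k+1}(n-1))$. It continues to $(p,i+n)$ by the tie if $n=1$, and by the path for the second child if $n>1$.

Now let $n\in L(A)$ with $n\le a_d(d)$. The tick $(f,n)$ lies on a cycle. From it we reach $(f,a_d(d))$ through `Close`, and then $(p_0,d)$. By Lemma 2(1), the last wait of `main` is not executable. ∎

**Theorem 6.** Location reachability for straight-line programs is ACK-complete. It is ACK-hard already for barrier programs of width three.

*Proof.* The upper bound is Theorem 1. For hardness, let $A_1(n)=2n$ and $A_{k+1}(n)=A_k^n(1)$. By [11, Thm. 4.1], each language in ACK is decided by a deterministic Turing machine in time $A_{n+1}(n)$, where $n\ge1$ is a primitive recursive function of the input length. We may assume that $n$ is at least the input length.

For $n\ge1$ we have $a_{k+1}(n)\ge a_k^n(1)$, and so $a_k(n)\ge A_{k+1}(n)$. The running time is therefore at most $a_n(n)$.

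Given an input, build a two-counter machine $\mathcal M$ that simulates the Turing machine on it, halts if it rejects, and loops if it accepts. The standard simulation [10] has elementary overhead. So there is a constant $c$ such that, if $\mathcal M$ halts in $T$ steps, then $5^{T+1}$ is at most the $c$-fold exponential of $a_n(n)$.

We have $a_{k+1}(n+c)\ge a_k^c(a_{k+1}(n))$, and $a_k(m)\ge2^m$ for $k,m\ge1$. Hence $5^{T+1}\le a_d(d)$ for $d=n+c$. By Lemmas 6 and 8, the exit of `main` in $\mathit{prg}_d$ is reachable exactly when the input is accepted. The reduction is primitive recursive. ∎

## 7 Conclusion

We have studied phaser programs without data or branching, with arbitrarily many tasks and phasers. Table 1 collects the results.

| Programs | One location or assertion | Two locations | Deadlock |
|---|---|---|---|
| Barrier, width 2 | in ACK (Thm. 1) | not settled here | decidable (Thm. 2) |
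| Barrier, width 3 | ACK-complete (Thm. 6) | undecidable (Thm. 4) | undecidable (Thm. 3) |
| All straight-line | ACK-complete (Thm. 6) | undecidable | undecidable |
| Barrier, width 3, plus one Boolean or one `while(ndet())` | undecidable (Thm. 5) | undecidable | undecidable |

*Table 1. Results for unboundedly many tasks and phasers.*

The bound on phasers in the decidability theorems of [6] cannot be traded for the absence of data and branching, even when gaps are 1-bounded. Reachability of a single location does survive this trade. It needs neither a bound on phasers nor one on gaps, but its cost is Ackermannian.

Two cases at width two remain open: pair reachability, and deadlock when signals and waits may be separated.
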